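# Cost-Free Fairness in Online $k$-Median and $k$-Means

Claude

*Autonomous unpublished manuscript*

## Abstract

Balkanski, Chatzitheodorou and Maggiori showed that online correlation clustering can be made approximately fair while keeping a constant competitive ratio and a small recourse for every node. We prove such a result for $k$-median and $k$-means in arbitrary metric spaces. Points arrive online together with their possibly overlapping protected groups, and the share of each group in each cluster is bounded. For constant fairness parameters, our algorithm maintains at most $k$ clusters whose expected cost is within a constant factor of the current fair optimum. With high probability, every point changes cluster only polylogarithmically many times, independently of $k$, and the constraints hold up to a factor $1+\rho$ and an additive $O(\log n)$. To our knowledge, this recourse bound is new even without fairness. For amortized recourse, we show that any $\alpha$-competitive algorithm for $k$-center, $k$-median or $k$-means can be made fair with ratio $(1+\epsilon)(\alpha+2)$ in the corresponding norm, which essentially matches the standard offline reduction.

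**Keywords:** fairness, $k$-median, $k$-means, online algorithms, recourse

## 1. Introduction

When clusters determine how people are treated, two requirements arise. No protected group should be over-represented in a cluster, and no individual should be moved between clusters again and again as more data arrives. These requirements conflict, because an arrival can unbalance a cluster and the repair moves other people.

Balkanski, Chatzitheodorou and Maggiori (2025) reconciled the two for correlation clustering. Building on Cohen-Addad et al. (2022), they obtain a constant competitive ratio, approximate fairness and logarithmic recourse per node. Their key step dissolves every markedly unfair cluster into singletons.

We consider $k$-median and $k$-means, where this step is unavailable. There are only $k$ clusters, so surplus points must be sent to other clusters, which may become unfair in turn.

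Fairness for center-based objectives has been studied extensively offline, starting with Chierichetti et al. (2017); see Cheng et al. (2026) for recent progress. Bera et al. (2019) turn any $\alpha$-approximation into a fair $(\alpha+2)$-approximation with a small additive violation. These algorithms do not control how the solution changes with the input.

Work on consistent clustering, in turn, mostly ignores fairness and counts changes of *centers* (Lattanzi and Vassilvitskii, 2017; Fan, 2026). The near-optimal bound of $\tilde O(k)$ center changes (Fichtenberger et al., 2021) only guarantees that a point moves $\tilde O(k)$ times. If points may never move, deterministic algorithms have ratio $\Omega(k)$ (Moseley et al., 2023). Chakraborty et al. (2025) and Gadekar et al. (2025) limit the number of reassigned points in a single transition, and the former propose counting changes of cluster ids as future work. For metric matching with arrivals on both sides, which is closely related to fairness for two equal groups, Gupta et al. (2020) obtain ratio $O(\log n)$ with logarithmic amortized recourse. This leaves the following question.

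*Can $k$ clusters be kept fair and within a constant factor of optimal, while no individual is moved more than polylogarithmically many times?*

We show that they can. Below, $a_i$ is the largest permitted share of the group $V_i$, and $\Delta$ is the aspect ratio of the metric.

**Theorem** *Let the number of groups, the parameters $a_i>0$ and $\rho>0$ be constants. There is a randomized polynomial-time online algorithm for $k$-median and $k$-means that uses at most $k$ clusters and whose expected cost is always within a constant factor of the fair optimum. With probability at least $1-1/n$, every point has recourse $\mathrm{polylog}(n\Delta)$ and, whenever a fair clustering exists, every cluster $C$ satisfies*
$$|C\cap V_i|\le(1+\rho)a_i|C|+O(\log n)\qquad\text{for all } i.$$

The algorithm is a reduction to the unconstrained problem, for which we give a deterministic algorithm with recourse $O(\log^6(n\Delta))$ per point (Theorem 1).

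The theorem has two limitations compared with the result for correlation clustering. The additive term makes the fairness guarantee meaningful only for clusters of at least logarithmic size. The constants are also large: for $l$ groups, the exponent of the recourse is polynomial in $l/(\rho\min_i a_i)$, and the ratio is exponential in such a polynomial.

A second reduction (Theorem 13) removes the large ratio when recourse is amortized. It achieves $(1+\epsilon)(\alpha+2)$, covers $k$-center, allows deletions, and does not depend on $\Delta$.

**Technical overview.** The fair optimum can rise and fall by unbounded factors linearly many times, so we cannot work in phases of doubling cost. Instead, we place one unit of mass at each point and run a constant number of mixing rounds. In each round, every unfair location exchanges mass with a nearby location of noticeably different composition. Partners are found greedily with enlarged capacities, which is known to be constant competitive in online transportation (Caragiannis et al., 2016; Arndt et al., 2023). A quadratic potential, as in the cut-matching game of Khandekar et al. (2009), shows that few locations are unfair in a typical round. We weight this potential by an arbitrary Lipschitz function. This shows that the unfair locations are also spread out, so their mass can be absorbed cheaply by fair ones.

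The obstacle to low recourse is a point that meets a long stream of short-lived partners. Our main observation is that *former partners remain nearby*, so such points are surrounded by many others. During mixing we can therefore ignore them. During absorption, such a point starts to imitate a random former partner. The congestion caused by imitation decays geometrically with its depth, so the depth is logarithmic.

## 2. Problem Statement and Preliminaries

**Clustering.** Fix an integer $q\ge1$. A clustering partitions a set of points in a metric space into at most $k$ clusters. Each cluster has an id and a center, which may be any of the points. The cost is the sum of the $q$-th powers of the distances from the points to their centers. The cases $q=1$ and $q=2$ are $k$-median and $k$-means.

**Fairness.** There are possibly overlapping colors $V_1,\dots,V_l$ with parameters $a_i\in(0,1]$. A clustering is *fair* if $|C\cap V_i|\le a_i|C|$ for every cluster $C$ and every $i$. Lower bounds can be expressed through complementary colors. For $\rho\in(0,1]$, a clustering is *nearly fair* if
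$$|C\cap V_i|\le(1+\rho)a_i|C|+O(\log(nl)/\rho)\qquad\text{for all } C \text{ and } i.$$

**Online arrival.** Points $v_1,\dots,v_n$ arrive with their colors and their distances to earlier points. The sequence is fixed in advance, distances between distinct points lie in $[1,\Delta]$, and the bounds $n$ and $\Delta$ are known. Let $V^t=\{v_1,\dots,v_t\}$ and $L=\lceil\log_2(n\Delta)\rceil+2$.

**Competitive ratio.** Let $\mathrm{OPT}_t\le\mathrm{OPT}^{fair}_t$ be the optimal unconstrained and fair costs for $V^t$. Time $t$ is *feasible* if a fair clustering exists, which happens exactly when $V^t$ is itself a fair cluster. Otherwise $\mathrm{OPT}^{fair}_t=\infty$.

**Recourse.** The recourse of a point is the number of times, feasible or not, at which the id of its cluster changes. A cluster may move its center and keep its id. A time-varying quantity *has at most $K$ phases* if its lifetime splits into at most $K$ intervals on which it is constant.

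**Notation.** From now on, $O(\cdot)$ hides dependence on $q,l,\rho$ and the $a_i$. A *test function* is a 1-Lipschitz function $s:V^t\to[0,\infty)$. For a set $X$ of objects located at points, write $s^q(X)=\sum_{x\in X}s(x)^q$. For each $\xi>0$ there is $C_\xi$ such that every test function satisfies
$$|s(x)^q-s(y)^q|\le q\,(s(x)+d(x,y))^{q-1}d(x,y)\le \xi\, s(x)^q+C_\xi\, d(x,y)^q.\tag{1}$$
For a matrix $M$ indexed by points, let $\mathrm{cost}(M)=\sum_{x,y}M(x,y)d(x,y)^q$. For doubly stochastic matrices, Minkowski's inequality gives
$$\mathrm{cost}(MM')^{1/q}\le\mathrm{cost}(M)^{1/q}+\mathrm{cost}(M')^{1/q}.\tag{2}$$

## 3. The Algorithm

The algorithm maintains a color-blind clustering and, separately, a *proxy* for each point. Each point joins the cluster of its proxy. Subsection 3.1 states the guarantee for the color-blind clustering, Subsection 3.2 gives the skeleton, and Subsection 3.3 describes the subroutines that determine the proxies.

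### 3.1. The Unconstrained Algorithm

**Theorem 1** *There is a deterministic polynomial-time algorithm, BASE, that maintains at most $k$ clusters of cost $O(\mathrm{OPT}_t)$ and gives every point recourse $O(L^6)$.*

We describe and analyze BASE in Appendix A.

### 3.2. The Algorithm Skeleton

We use the constants
$$\theta=\frac{\rho\min_ia_i}{16},\quad g=\Big\lceil\frac{6\cdot3^q}{\theta}\Big\rceil,\quad g'=2\cdot3^q,\quad N=\Big\lceil\frac{3g'}{\theta}\Big\rceil,\quad\delta=\frac1{N+1},\quad R=\Big\lceil\frac{16gl^2}{\theta^2\delta}\Big\rceil .$$
We also set $K_0=1$ and
$$Q_r=2^{q+2}g^2lK_rL/\delta,\qquad K_{r+1}=K_r+2lQ_rL,\qquad Q'=2Ng'K_R,\qquad J=\lceil\log_2(2RNn^3)\rceil .$$
For $r\le R$, all of these are $L^{O(1)}$.

A *slot* is a pair $(y,r)$ with $y\in V^t$ and $0\le r<R$. Each slot $w$ has $N$ *ports* $(w,1),\dots,(w,N)$. The slot $(y,r)$ and its ports are located at $y$. The subroutine MIX maintains symmetric stochastic matrices $M_0,\dots,M_{R-1}$ and declares each slot fair or unfair. The randomized subroutine ROUTE maintains a destination slot for each port.

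---

**Algorithm 1** FAIR-PROXY

At each time $t$:

1. Update BASE and MIX.
2. The new point draws a round $r\in\{0,\dots,R-1\}$, an index $b\in\{1,\dots,N\}$ and numbers $\omega_0,\dots,\omega_{R-1}\in[0,1)$, uniformly and independently. It also gets its own independent copy of ROUTE, simulated from time 1.
3. For each point $p$, using its own random choices:
   - Let $Y_0=p$. Obtain $Y_{j+1}$ from row $Y_j$ of $M_j$ by inverse transform sampling with $\omega_j$, listing the points in order of arrival.
   - Let $w=(Y_r,r)$. We say that $p$ *chooses* the slot $w$ and the port $(w,b)$.
   - If $w$ is fair, $p$ *settles* in $w$. Otherwise it settles in the destination of $(w,b)$ in its updated copy of ROUTE.
   - The proxy of $p$ is the location of the slot where it settles. Give $p$ the cluster id and center that BASE gives to its proxy.

---

### 3.3. The Subroutines

**MATCH** has a capacity parameter and operates on *items*, which are *clients* or *hosts* located at points. Items are created and deleted over time. A client is either unmatched or has a *link* to one host. We write $\mathrm{len}(u)$ for the length of the link of client $u$, with $\mathrm{len}(u)=\infty$ if there is none. A host is *full* if its number of links equals the capacity.

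In each time step, the links of deleted items are removed. Then, while there are a client $u$ and a non-full host $y$ with $d(u,y)<\mathrm{len}(u)/2$, we replace the link of $u$ by a link to $y$. Ties are broken deterministically.

The successive links of a client form *runs*. A run ends only when the client or its current host is deleted. Lengths halve along a run, so a run has at most $L$ links.

**MIX** starts from the vectors $x^0(p)\in[-1,1]^l$ given by $x^0_i(p)=\mathbb 1[p\in V_i]-a_i$. At each time it processes the rounds $r=0,\dots,R-1$ in order.

In round $r$, each color $i$ has its own instance of MATCH with capacity $g$. A point $y$ carries a client if $x_i^r(y)>3\theta$, and a host if $x_i^r(y)\le2\theta$. Whenever the vector $x^r(y)$ changes, the items of $y$ in round $r$ are deleted and new ones are created by this rule.

The *scale* of a link of length $D$ is $\lceil\log_2D\rceil$, so there are at most $L$ scales. A link is *active* if, at each of its two endpoints, it is among the first $Q_r$ links of its scale ever created at that point in its instance. Inactive links are treated normally by MATCH.

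For $y\ne z$, let $M_r(y,z)$ be $1/(2gl)$ times the number of current active links between $y$ and $z$ in round $r$. The diagonal completes each row to sum one, so $M_r(y,y)\ge1/2$. We set
$$x^{r+1}=M_rx^r,\qquad W_r=M_{r-1}\cdots M_0,$$
where $W_0$ is the identity. Thus $W_r$ is doubly stochastic, $x^r=W_rx^0$, and $W_r(y,p)$ is the probability that the walk of $p$ has $Y_r=y$. The slot $(y,r)$ is *fair* if $x_i^r(y)\le3\theta$ for all $i$.

**ROUTE** uses one more instance of MATCH, with capacity $g'$. This instance is deterministic and common to all copies. Every fair slot carries a host, and every port of an unfair slot carries a client. These items are replaced only when the slot switches between fair and unfair.

The *target* of a port of an unfair slot is its host, if it has one. The target of a port $z$ of a fair slot is that slot, and we put $\mathrm{len}(z)=0$. When a slot $w$ turns unfair, the ports whose clients were linked to it are *evicted from $w$*.

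Each port $\pi=(\cdot,b)$ maintains *anchors* $z_0=\pi,z_1,\dots,z_J$, which are ports, and lists $\Lambda_0,\dots,\Lambda_{J-1}$. Initially only $z_0$ is defined and the lists are empty. Put
$$D_j=d(\pi,z_j),\qquad c_j=D_j+\mathrm{len}(z_j).$$
Both are $\infty$ if $z_j$ is undefined, and $D_{J+1}=\infty$. Stage $j$ is *usable* if $(1+1/J)\,c_j<D_{j+1}$. The *current stage* is the first usable one, and the *destination* of $\pi$ is the target of that stage's anchor. If no stage is usable, the destination is the slot of $\pi$.

Anchors change as follows. Suppose that the current stage at time $t-1$ was $j<J$, and that $z_j$ is evicted from $w$ at time $t$. Then we append the port $(w,b)$ to $\Lambda_j$. If $\Lambda_j$ now has $Q'$ entries, counted with multiplicity, we set $z_{j+1}$ to a uniformly random entry and empty the list.

## 4. Analysis of the Recourse

**Theorem 2** *With probability at least $1-1/(2n)$, every point has recourse $L^{O(1)}$ in Algorithm 1.*

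We need one lemma about MIX and two about ROUTE.

**Lemma 3** *For each point $y$, the vector $x^r(y)$ has at most $K_r$ phases, and row $y$ of $M_r$ has at most $K_{r+1}$ phases.*

**Lemma 4** *Fix a copy of ROUTE, a port $z$ and a stage $j$. The expected number of ports that ever have $z$ as their stage-$j$ anchor is at most $(2N)^{-j}$.*

**Lemma 5** *If the anchor $z_J$ of a port is never defined, then its destination has $L^{O(1)}$ phases.*

**Proof of Theorem 2.** There are $n$ copies of ROUTE and $nRN$ ports. By Lemma 4, the probability that some anchor $z_J$ is ever defined is at most $n^2RN2^{-J}\le1/(2n)$. Suppose that none is, and fix a point $p$.

By Lemma 3, each phase of $Y_j$ splits into at most $K_R$ phases of $Y_{j+1}$. So the port chosen by $p$ has at most $K_R^R=L^{O(1)}$ phases. During each of them, the status of its slot has at most $K_R$ phases, and its destination has $L^{O(1)}$ phases by Lemma 5. Hence the proxy of $p$ has $L^{O(1)}$ phases. While the proxy is fixed, the id of $p$ changes $O(L^6)$ times by Theorem 1. ∎

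**Proof of Lemma 3.** We use induction on $r$, noting that $x^0(y)$ is constant. In round $r$, at most $lQ_rL$ active links are ever incident to $y$. Row $y$ of $M_r$ changes only when one of them is created or removed. If $x^r$ changes at a neighbor of $y$, the link between them is removed. Therefore $x^{r+1}(y)$ changes only at these at most $2lQ_rL$ events, or when $x^r(y)$ changes. ∎

**Proof of Lemma 4.** The claim is clear for $j=0$. Assume it for stage $j$, and let $z=(w,b)$. The slot $w$ turns unfair at most $K_R$ times, so there are at most $g'K_R$ evictions from $w$. These evictions do not depend on any random choice.

An eviction of a port $z'$ is entered in $\Lambda_j$ only by ports whose stage-$j$ anchor is $z'$. There are at most $(2N)^{-j}$ such ports in expectation. Once entered, an entry is drawn with conditional probability at most $1/Q'$. The expectation for stage $j+1$ is thus at most $g'K_R(2N)^{-j}/Q'=(2N)^{-j-1}$. ∎

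**Proof of Lemma 5.** An entry of $\Lambda_j$ comes from a time at which stage $j$ was usable, so its distance from $\pi$ is at most $c_j<D_{j+1}/(1+1/J)$. The value $D_{j+1}$ does not change while the list fills. Hence each replacement of $z_{j+1}$ divides $D_{j+1}$ by more than $1+1/J$. It follows that each anchor is set at most $JL$ times, and each list receives at most $(JL+1)Q'$ entries.

Call a time step a *reset* if the current anchor is evicted, an anchor is set, or the slot of some anchor changes status. By the bounds above and Lemma 3, there are $L^{O(1)}$ resets.

Between resets, the length of the current anchor cannot increase, so its stage remains usable. Once a current stage exists, it can therefore only decrease. While the stage is fixed, the destination follows a single run or stays constant. So the destination changes $O(JL)$ times between consecutive resets. ∎

## 5. Analysis of the Competitive Ratio and Fairness

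Together with Theorem 2, the following result proves the main theorem.

**Theorem 6** *At each feasible time $t$, Algorithm 1 has expected cost $O(\mathrm{OPT}_t^{fair})$. With probability at least $1-1/(2n)$, its clustering is nearly fair at all feasible times.*

Fix a feasible time $t$, and abbreviate $V=V^t$ and $\mathrm{OPT}=\mathrm{OPT}^{fair}_t$. The first lemma says that MATCH is cheap when every test function sees enough hosts.

**Lemma 7** *Let $A$ and $H$ be the current clients and hosts of an instance of MATCH with capacity at least $2\cdot3^q\gamma$, where $\gamma>0$. Suppose that $s^q(A)\le\gamma\, s^q(H)+B$ for every test function $s$, with $B<\infty$. Then all clients are matched, and $\sum_{u\in A}\mathrm{len}(u)^q\le2^{q+1}B$.*

The second lemma is the core of the analysis. It says that mixing is cheap and that the unfair slots are sparse as seen by every test function.

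**Lemma 8** *We have $\mathrm{cost}(W_r)=O(\mathrm{OPT})$ for all $r\le R$. Moreover, the set $U$ of unfair slots satisfies $s^q(U)\le\delta R\, s^q(V)+O(\mathrm{OPT})$ for every test function $s$.*

**Proof of Theorem 6.** Let $F$ be the set of fair slots. Since $R\,s^q(V)=s^q(U)+s^q(F)$ and $\delta=1/(N+1)$, Lemma 8 gives
$$N\,s^q(U)\le s^q(F)+O(\mathrm{OPT}).$$
Apply Lemma 7 with $\gamma=1$ to the instance of MATCH used by ROUTE. Every port has a target, and $\sum_z\mathrm{len}(z)^q=O(\mathrm{OPT})$. In particular, the last defined stage of each port is usable.

*Load.* Each $W_r$ is doubly stochastic, so each port is chosen by $1/(RN)$ points in expectation. The choice of a point is independent of its copy of ROUTE.

Fix a fair slot $w$. It is the target of its own $N$ ports and of at most $g'$ other ports. A port of an unfair slot can have a port of $w$ as an anchor only at a stage $j\ge1$. By Lemma 4, the expected number of ports of unfair slots with destination $w$ is at most
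$$g'\sum_{j\ge0}(2N)^{-j}+N\sum_{j\ge1}(2N)^{-j}\le2g'+1\le\theta N.$$
In expectation, then, $1/R$ points choose $w$ and at most $\theta/R$ further points settle in it.

*Cost.* Let $j$ be the current stage of a port $\pi$. Earlier stages $j'$ are not usable, so $c_{j'+1}\le(1+1/J)c_{j'}+\mathrm{len}(z_{j'+1})$. The distance $D(\pi)$ from $\pi$ to its destination is therefore at most $c_j\le e\sum_{j'\le j}\mathrm{len}(z_{j'})$. Minkowski's inequality and Lemma 4 give
$$\Big(\mathbb E\sum_\pi D(\pi)^q\Big)^{1/q}\le e\sum_{j\ge0}\Big((2N)^{-j}\sum_z\mathrm{len}(z)^q\Big)^{1/q}=O(\mathrm{OPT}^{1/q}).$$

A point reaches its center in three legs: to the slot it chooses, then to its proxy, and then to the center of the proxy. For the first leg, the expected sum of $q$-th powers is $\frac1R\sum_{r<R}\mathrm{cost}(W_r)=O(\mathrm{OPT})$. For the second, it is $O(\mathrm{OPT})$ by the last display. For the third, it is at most twice the cost of BASE, since each point is the proxy of at most $1+\theta$ points in expectation. So the expected cost is $O(\mathrm{OPT})$.

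*Fairness.* Fix a cluster of BASE containing the locations of $f$ fair slots, and let $C$ be the corresponding output cluster. Then $\mathbb E|C|\ge f/R$. The points that choose a fair slot $(y,r)$ contribute $x_i^r(y)/R\le3\theta/R$ to $\mathbb E\sum_{p\in C}x^0_i(p)$. The other points that settle there contribute at most $\theta/R$. Hence
$$\mathbb E|C\cap V_i|\le(a_i+4\theta)\,\mathbb E|C|\le(1+\rho/4)\,a_i\,\mathbb E|C|.$$

The points join $C$ independently. Apply Chernoff bounds, with a union bound over all times, clusters and colors. With probability at least $1-1/(2n)$, we always have
$$|C\cap V_i|\le(1+\rho/4)\,\mathbb E|C\cap V_i|+O(\log(nl)/\rho),\qquad \mathbb E|C|\le(1+\rho/4)|C|+O(\log(nl)/\rho).$$
The claim follows from $(1+\rho/4)^3\le1+\rho$. ∎

**Proof of Lemma 7.** Assume $A\neq\emptyset$. Large constant test functions show that $|A|\le\gamma|H|$. So some host is not full, and hence every client is matched.

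Let $s$ be the distance to the nearest non-full host. The stopping rule gives $\mathrm{len}(u)\le2s(u)$, so the host $y$ of $u$ has $s(y)\le3s(u)$. Since $s$ vanishes on non-full hosts, summing over the links gives $2\cdot3^q\gamma\, s^q(H)\le3^qs^q(A)$. The hypothesis now yields $s^q(A)\le s^q(A)/2+B$. Therefore $\sum_u\mathrm{len}(u)^q\le2^qs^q(A)\le2^{q+1}B$. ∎

For Lemma 8 we need two more facts: hosts are plentiful, and inactive links are rare.

**Lemma 9** *Let $H$ be the hosts for color $i$ in round $r$. Every test function satisfies $s^q(V)\le\frac3\theta s^q(H)+O(\mathrm{cost}(W_r)+\mathrm{OPT})$.*

**Proof** Let $o(p)$ be the center of $p$ in an optimal fair clustering. The sum of $x_i^0$ over each of its clusters is nonpositive, so $\sum_ps(o(p))^qx_i^0(p)\le0$. Subtracting this sum and using (1) with $\xi=\theta$, we get
$$\sum_ys(y)^qx_i^r(y)\le\sum_{y,p}W_r(y,p)\,\big|s(y)^q-s(o(p))^q\big|\le\theta\, s^q(V)+C_\theta\sum_{y,p}W_r(y,p)\,d(y,o(p))^q.$$
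The last sum is $O(\mathrm{cost}(W_r)+\mathrm{OPT})$. The quantity $x_i^r(y)-\theta$ exceeds $\theta$ outside $H$ and is at least $-2$ on $H$. So $\theta\, s^q(V\setminus H)\le2s^q(H)+O(\mathrm{cost}(W_r)+\mathrm{OPT})$, which implies the claim. ∎

**Lemma 10** *In an instance of round $r$, let $I$ be the clients whose current link is inactive. Every test function satisfies*
$$s^q(I)\le\frac{\delta}{2l}\,s^q(V)+10^q\sum_{u\in I}\mathrm{len}(u)^q.$$

**Proof** We charge every link created so far to a point. If a run ended with the deletion of its host, its links are charged to the location of that host. The links of any other run are charged to the location of its client. A link of length $D$ is thus charged to a point within $2D$ of both its endpoints. An item is charged at most $g$ runs, and by Lemma 3 a point ever carries at most $K_r$ items. So each point is charged at most $gK_rL$ links.

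Let $u\in I$. One endpoint of its link has $Q_r$ earlier links of the same scale, which we call the *witnesses* of $u$. Each witness has length at most $2\,\mathrm{len}(u)$, so it is charged to a point $z$ with $d(u,z)\le5\,\mathrm{len}(u)$. This gives
$$s(u)^q\le2^qs(z)^q+10^q\,\mathrm{len}(u)^q .$$
Average over the witnesses of $u$ and sum over $u\in I$. Each point has at most $g$ current links, so a link is a witness for at most $2g$ clients. The total coefficient of $s(z)^q$ is therefore at most $2^q\cdot2g\cdot gK_rL/Q_r=\delta/(2l)$. ∎

**Proof of Lemma 8.** We have $\mathrm{cost}(W_0)=0$. Suppose that $\mathrm{cost}(W_r)=O(\mathrm{OPT})$. By Lemma 9, we may apply Lemma 7 with $\gamma=3/\theta$ to each instance of round $r$. So all clients of that round are matched, and the sum of their values $\mathrm{len}(u)^q$ is $O(\mathrm{OPT})$. Hence $\mathrm{cost}(M_r)=O(\mathrm{OPT})$, and $\mathrm{cost}(W_{r+1})=O(\mathrm{OPT})$ by (2). As $R$ is a constant, the first claim follows.

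For the second claim, fix $s$ and define
$$\Phi_r=\sum_ys(y)^q\,\|x^r(y)\|_2^2\in[0,\;l\,s^q(V)].$$
The variance identity, with the second sum over unordered pairs, reads
$$\|x^{r+1}(y)\|_2^2=\sum_zM_r(y,z)\|x^r(z)\|_2^2-\sum_{\{z,z'\}}M_r(y,z)M_r(y,z')\|x^r(z)-x^r(z')\|_2^2.$$
Let $A_r$ be the points that carry a client with an active link in round $r$. If $y\in A_r$ and $z$ is the host of that link, then $x^r(y)$ and $x^r(z)$ differ by more than $\theta$ in some coordinate. The pair $\{y,z\}$ then contributes at least $\theta^2/(4gl)$ to the second sum.

For the first sum, (1) with $\xi=1/R$ gives
$$\sum_{y,z}s(y)^qM_r(y,z)\|x^r(z)\|_2^2\le\Phi_r+\frac lR\,s^q(V)+O(\mathrm{cost}(M_r)).$$
Consequently,
$$\Phi_{r+1}\le\Phi_r+\frac lR\,s^q(V)-\frac{\theta^2}{4gl}\,s^q(A_r)+O(\mathrm{OPT}).$$
Summing over the rounds,
$$\sum_{r<R}s^q(A_r)\le\frac{8gl^2}{\theta^2}\,s^q(V)+O(\mathrm{OPT})\le\frac{\delta R}2\,s^q(V)+O(\mathrm{OPT}).$$
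If $(y,r)$ is unfair and $y\notin A_r$, then $y$ carries a client with an inactive link. By Lemma 10, applied to all $lR$ instances, these slots contribute at most another $\frac{\delta R}2s^q(V)+O(\mathrm{OPT})$. ∎

## Appendix A. The Unconstrained Algorithm

We prove Theorem 1. We partition the points into *pieces* that only grow, and then merge the pieces into $k$ clusters. The rule for opening pieces is a deterministic relative of Meyerson's (2001). The idea of trading the number of removable centers against the stability of the remaining ones is due to Fichtenberger et al. (2021).

The cases $k=1$ and $t\le k$ are trivial, so assume $t>k\ge2$. Let $\mathrm{OFF}_t(j)$ be the $j$ centers returned on $V^t$ by a deterministic polynomial-time $\beta$-approximation. Local search gives a constant $\beta$ for each fixed $q$ (Gupta and Tangwongsan, 2008). We also use the following fact, which holds because graphs of out-degree at most one are 3-colorable.

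$(\ast)$ *If each element of a set $X$ points to an element other than itself, then some subset of size at least $|X|/3$ has all its pointers leaving the subset.*

### A.1. Epochs and Pieces

Let $B_t$ be the smallest power of two that bounds the cost of $\mathrm{OFF}_{t'}(k)$ for all $k<t'\le t$. Since $\mathrm{OPT}_{t'}\le2^q\mathrm{OPT}_t$, we have $B_t=O(\mathrm{OPT}_t)$. Let $m_t$ be the largest $m\in\{0,\dots,k-1\}$ for which $\mathrm{OFF}_t(k-m)$ costs at most $2^q\beta B_t$.

An *epoch* starts with $B=B_t$ and $m=m_t$. A new epoch starts as soon as $B_t\ne B$ or $m_t<m/2$. There are $O(L^2)$ epochs, and each starts from scratch. Fix one, and put $\lambda=B/(m+1)$.

The centers in $\mathrm{OFF}_t(k)$ at the start of the epoch are its *seeds*, and their nearest-center clusters are the initial pieces. For a seed $c$, we use the following notation:

- $D_c$ is the distance to the nearest other seed.
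- $w_c$ is the current size of its piece, and $\kappa_c=w_cD_c^q$.
- Its *core* is the ball of radius $D_c/10$ around $c$.
- Its *core cost* is the least cost of serving the current points of the core from one current point within $D_c/100$ of $c$.

A seed is initially *live* if $\kappa_c>\lambda$ and its core cost is at most $\lambda$. The piece of a live seed is centered at a point attaining the core cost. Other initial pieces are centered at their seeds. An arriving point $p$ is handled as follows.

1. Suppose $p$ lies in the core of a live seed. If the core cost including $p$ is at most $\lambda$, then $p$ joins that piece, whose center is updated. Otherwise the seed stops being live for good, and its center is frozen.
2. If $p$ has not been placed, let $\delta_p$ be its distance to the nearest center of a piece. If at least $\lambda/(L\delta_p^q)$ current points lie within $\delta_p/8$ of $p$, then $p$ founds a new piece with fixed center $p$. Otherwise it joins the piece with the nearest center.

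New pieces are not live.

**Lemma 11** *During an epoch, only $O((m+1)L^2)$ pieces are ever non-live. The cost of serving all pieces from their own centers is always $O(B)$.*

**Proof** Fewer than $3(m+1)$ seeds start with $\kappa_c\le\lambda$. Otherwise, by $(\ast)$, we could merge $m+1$ of them into their nearest seeds. This solution would cost at most $2^{q-1}(B+(m+1)\lambda)=2^qB$, contradicting the maximality of $m$.

Let $S^*$ be $\mathrm{OFF}(k)$ at the last time of the epoch, so its cost is at most $B$. Call a seed $c$ *good* if $S^*$ has a center $o_c$ within $D_c/200$ of $c$, and no other center within $D_c/4$.

If $d(c,S^*)>D_c/200$, then initially $\kappa_c\le400^q\sum_p(d(p,c)^q+d(p,S^*)^q)$, where $p$ ranges over the piece of $c$. These sums total at most $2B$, so there are $O(m+1)$ such seeds. The $k$ balls of radius $D_c/4$ are disjoint and $|S^*|=k$. So no more of these balls contain two centers than contain none. Thus all but $O(m+1)$ seeds are good.

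For a good seed $c$, all points of the core have $o_c$ as their nearest center in $S^*$. The current point nearest to $o_c$ is within $D_c/100$ of $c$. So the core cost is always at most $2^q$ times what the core pays in $S^*$. Hence at most $2^q(m+1)$ good seeds ever have core cost above $\lambda$.

Call a seed *permanent* if it is good and always live. Call a center of $S^*$ *extra* if it is not $o_c$ for a permanent seed $c$. We have shown that there are $O(m+1)$ non-permanent seeds and $O(m+1)$ extra centers.

A point $p$ that reaches step 2 is outside the core of each permanent seed $c$. So $\delta_p\le1.1\,d(p,c)$ and $d(p,o_c)\ge0.95\,d(p,c)$. Every center of $S^*$ within $\delta_p/4$ of $p$ is therefore extra. Group these points into at most $L$ classes by the interval $[2^j,2^{j+1})$ containing $\delta_p$.

*New pieces.* Founders in class $j$ are at least $2^j$ apart, so their balls of radius $\delta_p/4$ are disjoint. Each such ball either contains an extra center or contains points that pay at least $\lambda/(8^qL)$ in $S^*$. So there are $O((m+1)L)$ founders per class, which proves the first claim.

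*Cost.* Consider the points that join a piece in step 2. Those with $d(p,S^*)\ge\delta_p/32$ satisfy $\sum\delta_p^q\le32^qB$. Each remaining one is within $\delta_p/32$ of an extra center. For a fixed extra center and class $j$, these points are within $2^j/8$ of one another. The last of them did not found a piece, so there are fewer than $\lambda/(L2^{jq})$ of them. Their contribution to $\sum\delta_p^q$ is at most $2^q\lambda/L$, and these contributions total $O(B)$.

The points that a core receives while its seed is live, including its initial points, cost $O(B)$ over all permanent seeds. They cost at most $\lambda$ for each other seed. For every remaining point, the distance to its center stays within a factor 2 of $\delta_p$ or of its initial distance to its seed. This is because a center moves only while its seed $c$ is live, and stays within $D_c/100$ of $c$. ∎

Since no piece is founded inside a live core, we also have the following two properties.

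- **(a)** The distance between the centers of two pieces varies by a factor of at most 2.
- **(b)** The center of a live seed $c$ is at distance at least $D_c/12$ from all other centers.

### A.2. Merging the Pieces

Each piece is a *leader* or *follows* a leader. A cluster consists of a leader and its followers, and it uses the id and center of the leader. The *price* of a follower is its size times the $q$-th power of the distance between its center and its leader's center. By Lemma 11, it suffices to keep at most $k$ leaders and total price $O(B)$. We divide the epoch into *periods*.

**Starting a period.** Group the pieces by the center of $\mathrm{OFF}_t(k-m_t)$ nearest to their own center. In each group, the piece closest to that center leads. The triangle inequality and Lemma 11 bound the total price by $C_1B$ for a constant $C_1$. As $m_t\ge\lceil m/2\rceil$, we can promote followers until there are exactly $k-\lceil m/2\rceil$ leaders. There are then $O((m+1)L^2)$ followers.

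The *pool* $P$ consists of the live seeds with $\kappa_c\le8\cdot12^qC_1\lambda$ at the start of the period. By (b), only $O(m+1)$ followers are live, and fewer than $(m+1)/8$ of these are outside $P$.

Let $X$ be the seeds that are followers or have followers. Let each $c\in P\setminus X$ point to its nearest other seed. For each follower that receives pointers, discard the pointing seed with the smallest $D_c$, and redirect the other pointers to the discarded seed. Every remaining $c$ now points to a leader within distance $2D_c$. By $(\ast)$, there is a *reserve* $Z\subseteq P\setminus X$ whose pointers all leave $Z$, with
$$|Z|\ge(|P|-2|X|)/3\ge|P|/3-O((m+1)L^2).\tag{3}$$

**During a period.** A piece *doubles* when it reaches twice its size at the start of the period. A new piece becomes a leader, and so does a follower that doubles. If that follower was live at the start of the period, we compensate when possible: a leader in $Z$ that has not doubled starts following the seed it points to. When the number of leaders would exceed $k$, a new period starts.

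Only members of $Z$ become followers during a period, and they never have followers themselves. So the clusters are well defined.

**Lemma 12** *The total price is always $O(B)$, and an epoch has $O(L^4)$ periods.*

**Proof** By (a), the price of an original follower grows by at most a constant factor. Each follower from $Z$ replaces a follower that was live at the start of the period. So there are $O(m+1)$ of them at any time, each of price $O(\lambda)$. This proves the first claim.

A period that ends with too many leaders has at least $(m+1)/2$ uncompensated events. Say that such an event has type 1 if it is a new piece, or the doubling of a piece that was not live at the start of the period. Otherwise it has type 2. A piece doubles in at most $L$ periods, so by Lemma 11 the epoch has $O((m+1)L^3)$ events of type 1. Hence $O(L^3)$ periods have at least $(m+1)/4$ of them.

Any other period, except the last, has more than $(m+1)/4$ events of type 2. Let $y$ be the number of pool seeds that double in such a period. Fewer than $(m+1)/8$ events of type 2 come from outside the pool, so $y\ge(m+1)/8$. At an event of type 2, every member of $Z$ has doubled or is a follower, so $y\ge|Z|-O(m+1)$. With (3), these bounds give $|P|=O(L^2y)$.

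Consider $\Psi=\sum_{c\in P}(1+\log_2(n/w_c))\le L|P|$ at the start of each period. The pool only shrinks, so $\Psi$ never increases. In each period just considered, $\Psi$ starts at 1 or more and drops by at least $y=\Omega(\Psi/L^3)$. Initially $\Psi\le kL$, so there are $O(L^4)$ such periods. ∎

**Proof of Theorem 1.** By Lemmas 11 and 12, the cost is $O(B)=O(\mathrm{OPT}_t)$. A point stays in one piece throughout an epoch, and a piece changes cluster at most three times per period. There are $O(L^6)$ periods in all. ∎

## Appendix B. The Offline Ratio with Amortized Recourse

In this appendix the cost is the $\ell_q$ norm of the distances, and $q=\infty$ gives $k$-center. The input is a fixed sequence of $n$ insertions and deletions.

**Theorem 13** *Fix $\epsilon>0$. Suppose that a deterministic algorithm is $\alpha$-competitive for the unconstrained problem and makes $T$ id changes in total. Then, with polynomial overhead, a randomized algorithm using the same centers has expected cost at most $(1+\epsilon)(\alpha+2)\mathrm{OPT}^{fair}_t$ at each feasible time. It makes $O(T)+n(\log n)^{O(1)}$ id changes in expectation, and with probability at least $1-1/n$ it is nearly fair at all feasible times.*

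Here let $\theta=\min\{\epsilon,\rho\}/20$ and $G=\lceil2^l/(\theta\min_ia_i)\rceil$. We use a fractional form of the fairlets of Chierichetti et al. (2017). A *tile* is a distribution $F$ on the current points whose entries are multiples of $1/G$. If $F(V_i)\le(1+\theta)a_i$ for all $i$, its cost is $c(F)=\mathbb E_{p,y\sim F}\,d(p,y)^q$. Otherwise $c(F)=\infty$.

A *tiling* consists of weights $\psi_F\ge0$ and *holes* $u(p)\ge0$. Its *coverage* is $\mathrm{cov}(p)=u(p)+\sum_F\psi_FF(p)$, its *error* is $\max_p|\mathrm{cov}(p)-1|$, and its cost is $\sum_F\psi_Fc(F)$. For $q=\infty$, use the diameter of the support for finite tile costs, and the maximum over tiles of positive weight for the cost of a tiling.

**Lemma 14** *Let $(\psi,u)$ have error at most $\theta'\in[\theta/2,\theta]$, let $Y$ be a tiling with error zero, and let $0<\zeta\le1/2$. There is $K=(1/\zeta)^{O(1)}$ for which the following operation can achieve error at most $\theta'+2\zeta$: delete all holes $u$, remove tiles of weight at most $K\|u\|_1$, and add a part of $Y$ of weight at most $K\|u\|_1$.*

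**Proof** Treat the holes of $Y$ as point-mass tiles. For a function $\varphi$ from the points to $[0,1]$, let $\varphi_F$ be its maximum on the support of $F$. Define
$$\mathrm{in}(p)=\sum_FY_FF(p)\varphi_F,\qquad \mathrm{out}(p)=\frac{u(p)+\sum_F\psi_FF(p)\varphi_F}{\mathrm{cov}(p)}.$$
Both lie in $[\varphi(p),1]$. The map $\mathcal T\varphi=(1-\theta/4)\max\{\mathrm{in},\mathrm{out}\}$ contracts the sup norm by the factor $1-\theta/4$.

Since $\varphi_F\le G\sum_pF(p)\varphi(p)$, we have $\sum_FY_F\varphi_F\le G\|\varphi\|_1$ and $\sum_F\psi_F\varphi_F\le2G\|\varphi\|_1$. Hence $\|\mathcal T\varphi\|_1\le2\|u\|_1+5G\|\varphi\|_1$. Take $\varphi=\mathcal T^r0$ with $r=\lceil(4/\theta)\ln(1/\zeta)\rceil$. Then $\|\mathcal T\varphi-\varphi\|_\infty\le\zeta$ and $\|\varphi\|_1\le(5G)^r\|u\|_1$.

Delete $u$, remove $\varphi_F\psi_F$ and add $\varphi_FY_F$ for all $F$. The weight bounds hold with $K=2G(5G)^r$. At each point,
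$$\min\{\mathrm{in},\mathrm{out}\}\ge\varphi\ge(1-\theta/4)\max\{\mathrm{in},\mathrm{out}\}-\zeta,$$
which implies $|\mathrm{in}-\mathrm{out}|\le(\theta/2)\,\mathrm{out}+2\zeta$. The new coverage minus one equals $(\mathrm{cov}-1)(1-\mathrm{out})+(\mathrm{in}-\mathrm{out})$. Its absolute value is at most $\theta'+2\zeta$. ∎

**Proof of Theorem 13.** *A reference tiling.* Split each optimal fair cluster $C$ into its at most $2^l$ color patterns. Randomly round their shares to adjacent multiples of $1/G$, preserving the sum and the means. Put each rounded share on a uniformly random member of $C$ with that pattern. Weight the law of this tile by $|C|$, and sum over the clusters. The resulting tiling $Y^*$ has no holes and no error. Its cost is at most $(2\,\mathrm{OPT}_t^{fair})^q$, or $2\,\mathrm{OPT}_t^{fair}$ if $q=\infty$.

*Levels.* We use the logarithmic method of Bentley and Saxe (1980). Let $I=\lceil\log_2n\rceil$ and $\zeta=\theta/(4I)$, and take $K$ from Lemma 14. Put $\kappa=\lceil5K\rceil$ and $w=\lceil1/\theta\rceil$. For a shift $b\in\{1,\dots,w\}$, let $N_0=1$ and $N_j=\kappa^{b+(j-1)w}$ for $j\ge1$.

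We keep tilings $\psi^0,\dots,\psi^I$, where $\psi^I$ consists of a unit hole at each point. Each tiling is *carried* through an update as follows. A new point gets a unit hole, and the tiles containing a deleted point are converted into holes. This preserves coverage and creates at most $2G$ hole weight.

Level $j<I$ is then rebuilt at all multiples of $N_j$, higher levels first. We obtain it from level $j+1$ by removing and adding tiles of weight at most $E_j=4GKN_{j+1}$ each. The result must have error at most $\theta-2\zeta j$. Its hole weight must be at most $2GN_j$, or zero if $j=0$. Subject to this, we minimize the cost of the added tiles, by linear programming over the $n^{O(1)}$ tiles. Level $j+1$ always has hole weight at most $4GN_{j+1}$, so Lemma 14, applied with the tiling by point masses, shows that a solution exists.

*Movement.* The tile weights of levels $j$ and $j+1$ always differ by at most $2E_j$ in $\ell_1$. An update whose highest rebuilt level is $j$ therefore changes $\psi^0$ by $O(E_j)$. The total change is $\sum_j(n/N_j)\,O(E_j)=n(\log n)^{O(1)}$.

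*Cost.* Fix a feasible time and suppose that $q<\infty$. Lay out the tiles of $Y^*$ on $[0,\infty)$ by decreasing cost, with lengths equal to their weights. Let $c^*(x)$ be the cost at position $x$, and zero past the end.

For $j\ge1$, turn the first $GN_j$ weight into holes, and carry the result backward to the last rebuild of level $j$. Each of the fewer than $N_j$ steps creates at most $G$ hole weight, since the coverage is exactly one. Lemma 14 with this tiling shows that the tiles added at that rebuild cost at most
$$\int_{GN_j}^{GN_j+E_j}c^*\le\int_{GN_j}^{\kappa GN_{j+1}}c^*.$$
For $j=0$ the same holds with lower limit zero. All the weight of $\psi^0$ was added at one of these rebuilds, so
$$c(\psi^0)\le c(Y^*)+\sum_{j\ge1}\int_{GN_j}^{\kappa GN_j}c^*.$$
These last intervals do not overlap, over all levels and shifts. So the average $\psi$ of the $w$ tilings $\psi^0$ costs at most $(1+\theta)c(Y^*)$. For $q=\infty$, the same argument shows that no added tile costs more than $c(Y^*)$.

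*Proxies.* A point $p$ draws a tile $F$ with probability $\psi_FF(p)/\mathrm{cov}(p)$, draws its proxy from $F$, and joins the cluster of the proxy. Points draw independently, and each uses a maximal coupling between consecutive times. The expected number of proxy changes is then within a constant factor of the movement of $\psi$. Each point is the proxy of at most $\frac{1+\theta}{1-\theta}$ points in expectation, so the given algorithm causes $O(T)$ further changes.

By Minkowski's inequality, the expected cost is at most $\frac{1+\theta}{1-\theta}(2+\alpha)\mathrm{OPT}^{fair}_t$. Finally, all tiles of $\psi$ have finite cost at a feasible time, so each cluster satisfies
$$\mathbb E|C\cap V_i|\le\frac{(1+\theta)^2}{1-\theta}\,a_i\,\mathbb E|C|\le(1+\rho/4)\,a_i\,\mathbb E|C|.$$
The concentration argument of Theorem 6 completes the proof. ∎
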